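\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{eg}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\on}{^{\otimes n}}
\allowdisplaybreaks

\begin{document}

\title{On the Exact Order of the Error in Quantum Hypothesis Testing via a Tunable Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing between $n$ copies of two faithful quantum states when a randomized decision is scored by the tunable loss of Liao \textit{et al.} with parameter $\nu$. For every $\nu\in(0,\infty]$, we determine the optimal Bayesian error up to a constant factor. The familiar factor $n^{-1/2}$ in front of the exponential changes as soon as the states do not commute. It becomes $n^{1/2}$ for the log-loss. For $1/2<\nu<1$ it becomes $n^{1/2-\nu}$ or $n^{(1-\nu)/2}$, and the exponent is given by the $\alpha$-$z$ R\'enyi divergences with $z=\nu$. For the log-loss we also find the leading constant, and hence the exact asymptotics of the accessible information. Moreover, for $1/2<\nu<1$ we obtain the exact order of the error in the Neyman--Pearson setting.
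\end{abstract}

\section{Introduction}

Quantum hypothesis testing is the problem of deciding between $H_0\colon\rho\on$ and $H_1\colon\sigma\on$ from a measurement, where $\rho$ and $\sigma$ are known states. If they commute, it is the classical problem of testing between two distributions.

The classical Bayesian error probability has the order $n^{-1/2}e^{-nC}$, where $C$ is the Chernoff information \cite{Chernoff,BR}. The quantum exponent was identified by Audenaert \textit{et al.} \cite{Aud} and by Nussbaum and Szko{\l}a \cite{NS}. Cheng and Liu \cite{CL} recently showed that the quantum error probability is within a factor of two of a classical one, so that the factor $n^{-1/2}$ persists (see also \cite{LL,NBHWX}). Thus, under the $0$-$1$ loss, noncommutativity leaves no trace in the power of $n$.

Liao \textit{et al.} \cite{Liao} proposed a family of losses for randomized decisions, indexed by $\nu\in[1,\infty]$, which joins the log-loss ($\nu=1$) to the $0$-$1$ loss ($\nu=\infty$). Sypherd \textit{et al.} \cite{Syp} studied it for all $\nu>0$. Its Bayes risk is a function of the Arimoto conditional entropy, which Sason and Verd\'u \cite{SV} compared with the error probability. Kamatsuka \cite{Kam} formulated classical hypothesis testing under this loss for $\nu\geq1$, found the Stein exponent, and bounded the Bayesian exponent from below. Yang, Yu and Cheng \cite{YYC} used the loss to model a quantum adversary.

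In this work, we pose Kamatsuka's problem for quantum states and ask for the error itself, up to a constant factor.

Our main contributions, for noncommuting faithful states, are the following:
\begin{itemize}
\item In the Neyman--Pearson setting, we find the exact order of the optimal type II error for $1/2<\nu<1$, under a constant or an exponential type I constraint (Theorem \ref{thm:NP}).
\item In the Bayesian setting, we find the exact order of the optimal error for all $\nu\in(0,\infty]$ (Theorem \ref{thm:Bayes}). This is the central result. Classically, the power of $n$ is always $0$ or $-1/2$. For noncommuting states, it takes a continuum of values and can be positive.
\item For the log-loss, we find the leading constant as well (Theorem \ref{thm:log}). This determines how the accessible information of $n$ copies approaches the entropy of the prior.
\end{itemize}

The exponents in these results belong to the $\alpha$-$z$ R\'enyi family \cite{AD}. The survey \cite{RRBLT} notes that this family lacks a direct meaning in hypothesis testing. The closest earlier interpretations concern the conversion of flat pairs of states \cite{VTH} and, on the line $z=1-\alpha$, composite hypotheses \cite{HF}. Two boundary cases are also known: the optimal measured Bhattacharyya coefficient is the fidelity \cite{FC}, and measured R\'enyi divergences of order at least $1/2$ regularize to the sandwiched ones \cite{HT}.

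\section{Preliminary}

All systems are finite-dimensional and logarithms are natural. The states $\rho\neq\sigma$ are faithful (positive definite), and the prior probabilities $\pi_0,\pi_1$ are positive. We write $\norm{X}_y=(\Tr|X|^y)^{1/y}$. The notation $x\lesssim y$ means that $x$ is at most a constant times $y$, and $x\asymp y$ means $x\lesssim y\lesssim x$. In asymptotic statements, $n$ is large and the constants do not depend on $n$.

\subsection{Quantum hypothesis testing}

\begin{definition}[$\alpha$-$z$ R\'enyi divergence \cite{AD}]
For $A,B>0$, $s\in[0,1]$ and $z>0$, let
\begin{align}
Q_{s,z}(A,B):=\norm{A^{s/(2z)}B^{(1-s)/(2z)}}_{2z}^{2z}.
\end{align}
We put $Q_{s,z}:=Q_{s,z}(\rho,\sigma)$ and, for $s<1$, $D_{s,z}:=\frac{1}{s-1}\log Q_{s,z}$.
\end{definition}

The fidelity is $F:=Q_{1/2,1/2}$, and the quantum Chernoff information is $C:=-\log\min_{0\leq s\leq1}Q_{s,1}$. For spectral decompositions $A=\sum_\lambda\lambda P_\lambda$ and $B=\sum_\mu\mu P'_\mu$, let
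\begin{align}
h(A,B):=\sum_{\lambda,\mu}\frac{\lambda\mu}{\lambda+\mu}\Tr P_\lambda P'_\mu,\qquad h_n:=h(\pi_0\rho\on,\pi_1\sigma\on).
\end{align}

\begin{prop}[{\cite[Thm 4.2]{CL}}]\label{prop:CL}
\begin{align}
h(A,B)\leq\min_{0\leq T\leq1}\{\Tr AT+\Tr B(1-T)\}\leq2h(A,B).
\end{align}
\end{prop}

\subsection{Tunable loss}

\begin{definition}[$\nu$-loss \cite{Liao,Syp}]
For $\nu\in(0,\infty]$, the loss for giving probability $t$ to the true hypothesis is $\ell_\nu(t):=\int_t^1x^{-1/\nu}dx$.
\end{definition}

Thus $\ell_\nu(t)\geq\ell_\infty(t)=1-t$ and $\ell_1(t)=-\log t$. For $\nu<1$, we put $\gamma:=(1-\nu)/\nu$. Then $\ell_\nu(t)=(t^{-\gamma}-1)/\gamma$, and
\begin{align}
\ell_\nu(t)\asymp t^{-\gamma},\qquad\ell_\nu(1-t)\asymp t\qquad(0<t\leq1/2).\label{eq:loss}
\end{align}
Let $f_\nu(a,b):=\min_{\delta}\{a\ell_\nu(1-\delta)+b\ell_\nu(\delta)\}$. For finite $\nu$, the minimum is attained at $\delta=b^\nu/(a^\nu+b^\nu)$. Substitution gives, for $a\geq b>0$,
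\begin{align}
f_\nu(a,b)=f_\nu(b,a)\asymp
\begin{cases}
b,&\nu>1,\\
b\,(1+\log(a/b)),&\nu=1,\\
a^{1-\nu}b^{\nu},&\nu<1.
\end{cases}\label{eq:f}
\end{align}

\subsection{Inequalities and limit theorems}

Besides H\"older's inequality and the three-lines theorem for Schatten norms, we use the following facts. Here $S_n$ is a sum of $n$ i.i.d.\ variables, each with finitely many values.
\begin{itemize}
\item[(a)] For $S,T\geq0$, the map $y\mapsto\norm{S^{1/y}T^{1/y}}_y^y$ is nonincreasing \cite{Araki}. In particular, $\norm{ST}_y^y\leq\Tr S^yT^y$ for $y\geq2$.
\item[(b)] If $P_k$ are mutually orthogonal projections and $0<y\leq2$, then $\norm{\sum_kP_kX}_y^y\leq\sum_k\norm{P_kX}_y^y$. This is the subadditivity of $\Tr(\cdot)^{y/2}$ on positive operators \cite{Bhatia}.
\item[(c)] If a summand takes two values at distance $\Delta>0$, each with probability at least $\eta$, then $\sup_x\Pr(|S_n-x|\leq1)\leq c_\Delta(n\eta)^{-1/2}$. This is the Kolmogorov--Rogozin inequality \cite{Petrov}.
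\item[(d)] Suppose that the summands have mean $0$ and variance $V>0$, and that $g>0$ is continuous and decays exponentially at $\pm\infty$. Then $\mathbb{E}g(S_n+x)\asymp n^{-1/2}$ for fixed $x$. For nonlattice summands, $\mathbb{E}g(S_n+x)\sim(2\pi nV)^{-1/2}\int g$ \cite{Petrov,Stone}.
\end{itemize}

As an application, let $s\in(0,1)$ minimize $Q_{s,1}$, and let $P_\lambda,P'_\mu$ be the spectral projections of $\rho,\sigma$. Give the value $\log(\lambda/\mu)$ the probability $\lambda^s\mu^{1-s}\Tr P_\lambda P'_\mu/Q_{s,1}$. This \emph{tilted law} has mean $0$ and variance $V>0$. Applying (d) to $g(x)=e^{(1-s)x}/(1+e^x)$ gives
\begin{align}
h_n\asymp n^{-1/2}e^{-nC},\qquad\text{and}\qquad
h_n\sim\frac{\pi_0^s\pi_1^{1-s}\,\Gamma(s)\Gamma(1-s)}{\sqrt{2\pi nV}}\,e^{-nC}\quad\text{in the nonlattice case}.\label{eq:hn}
\end{align}

\section{Quantum Hypothesis Testing via a Tunable Loss}

In \cite{Kam}, a randomized test maps each observation to a probability $\delta$ of rejecting $H_0$. Here the observation is the outcome of a measurement, which the tester also chooses. The two steps together form a positive operator-valued measure (POVM).

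\begin{definition}[$\nu$-Type I/II error]
A test is a POVM $\Lambda$ on $[0,1]$. With the convention $0\cdot\infty=0$, its errors are
\begin{align}
\alpha_\nu(\Lambda):=\int\ell_\nu(1-\delta)\Tr\rho\on\Lambda(d\delta),\qquad
\bar\beta_\nu(\Lambda):=\int\ell_\nu(\delta)\Tr\sigma\on\Lambda(d\delta).
\end{align}
\end{definition}

\begin{definition}[Optimal errors]
For $\epsilon>0$ and $r\geq0$, let
\begin{align}
\bar\beta_{\nu,n}(\epsilon,r)&:=\inf\{\bar\beta_\nu(\Lambda):\alpha_\nu(\Lambda)\leq\epsilon e^{-nr}\},\\
R_{\nu,n}&:=\inf_\Lambda\{\pi_0\alpha_\nu(\Lambda)+\pi_1\bar\beta_\nu(\Lambda)\}.
\end{align}
More generally, for $A,B>0$, the \emph{risk} of $\Lambda$ is $\int\ell_\nu(1-\delta)\Tr A\Lambda(d\delta)+\int\ell_\nu(\delta)\Tr B\Lambda(d\delta)$. Its infimum over tests is denoted by $R_\nu(A,B)$.
\end{definition}

For a POVM $\Lambda$ with any outcome space, let $a,b$ be the densities of $\Tr A\Lambda$ and $\Tr B\Lambda$ with respect to $\Tr\Lambda$. Then $R_\nu(A,B)=\inf_\Lambda\int f_\nu(a,b)$. In particular, $R_{1,n}$ is the entropy of the prior minus the accessible information. We also put
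\begin{align}
M_s(A,B):=\inf_\Lambda\int a^sb^{1-s},
\end{align}
and recall that $M_{1/2}(A,B)=Q_{1/2,1/2}(A,B)$ \cite{FC}.

For comparison, we record the classical answer, which follows by standard tilting.

\begin{prop}\label{prop:cl}
Suppose that $\rho\sigma=\sigma\rho$.
\begin{enumerate}
\item For $\nu\geq1$, $R_{\nu,n}\asymp n^{-1/2}e^{-nC}$.
\item For $1/2<\nu<1$, let $s$ minimize $Q_{s,1}$ on $[1-\nu,\nu]$. Then $R_{\nu,n}\asymp n^{-1/2}Q_{s,1}^n$ if $s$ is interior, and $R_{\nu,n}\asymp Q_{s,1}^n$ otherwise.
\item For $\nu\leq1/2$, $R_{\nu,n}\asymp Q_{\nu,1}^n+Q_{1-\nu,1}^n$.
\end{enumerate}
\end{prop}
\begin{proof}
Measuring in a common eigenbasis is optimal, so 3) follows from \eqref{eq:f}. For 1) and 2), write $f_\nu(a,b)=a^sb^{1-s}g(\log(a/b))$ at the minimizing $s$. Then $R_{\nu,n}\asymp Q_{s,1}^n\,\mathbb{E}g(S_n)$ under the law tilted by $s$. At an interior point, (d) applies. At an endpoint, $g$ is bounded, and it is bounded away from zero on a half-line whose probability has lower limit at least $1/2$.
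\end{proof}

\begin{remark}
Hence the Bayesian exponent left open in \cite{Kam} equals $C$ for all $\nu\geq1$. This also follows from the case $\nu=1$, due to Kanaya and Han \cite{KH}, because $\ell_\nu$ decreases in $\nu$.
\end{remark}

\section{Main Results}

We first characterize the risk for a single pair of operators. Let $\varphi(X):=X(1+X)^{-1}$.

\begin{prop}\label{prop:one}
For all $A,B>0$, with constants depending only on $\nu$,
\begin{align}
R_\nu(A,B)&\asymp I_\nu(A,B):=\int_0^\infty\norm{\varphi(A/t)^{1/2}\varphi(B/t)^{1/2}}_{2\nu}^{2\nu}\,dt,&&1/2<\nu<1,\label{eq:one1}\\
R_\nu(A,B)&\asymp M_\nu(A,B)+M_{1/2}(A,B)+M_{1-\nu}(A,B),&&0<\nu\leq1/2.\label{eq:one2}
\end{align}
\end{prop}
\begin{proof}
See Appendix \ref{app:one}.
\end{proof}

For $1/2<\nu<1$, define
\begin{align}
\kappa(s):=\begin{cases}
1/2-\nu,&1-\nu<s<\nu,\\
(1-\nu)/2,&s\in\{1-\nu,\nu\}.
\end{cases}
\end{align}

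\begin{theorem}\label{thm:NP}
Suppose that $\rho\sigma\neq\sigma\rho$. Let $1/2<\nu<1$, $\epsilon>0$ and $r\geq0$, and let $s$ attain
\begin{align}
E_\nu(r):=\max_{1-\nu\leq s\leq\nu}\Bigl\{D_{s,\nu}-\frac{sr}{1-s}\Bigr\}.
\end{align}
Then
\begin{align}
\bar\beta_{\nu,n}(\epsilon,r)\asymp n^{\kappa(s)/(1-s)}\,e^{-nE_\nu(r)}.
\end{align}
\end{theorem}
\begin{remark}
The function $s\mapsto\log Q_{s,\nu}$ is convex by the three-lines theorem and vanishes at $s=1$. Hence $D_{s,\nu}$ is nondecreasing in $s$, and $\bar\beta_{\nu,n}(\epsilon,0)\asymp\sqrt n\,e^{-nD_{\nu,\nu}}$. For large $r$, the exponent $E_\nu(r)$ is negative, which is possible because the loss is unbounded.
\end{remark}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}

\begin{theorem}\label{thm:Bayes}
Suppose that $\rho\sigma\neq\sigma\rho$. Then
\begin{align}
R_{\nu,n}\asymp
\begin{cases}
n^{-1/2}e^{-nC},&1<\nu\leq\infty,\\
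n^{1/2}e^{-nC},&\nu=1,\\
n^{\kappa(s)}Q_{s,\nu}^n,&1/2<\nu<1,\\
F^n,&\nu=1/2,\\
F^n+n^{\nu/2}\bigl(Q_{\nu,1-\nu}^n+Q_{1-\nu,1-\nu}^n\bigr),&0<\nu<1/2,
\end{cases}
\end{align}
where, in the third case, $s$ minimizes $Q_{s,\nu}$ on $[1-\nu,\nu]$.
\end{theorem}
\begin{remark}
The first and fourth cases follow readily from \cite{CL} and \cite{FC}. The power $1/2-\nu$ has the following origin. Classically, the error comes from samples with a bounded log-likelihood ratio, whose tilted probability has the order $n^{-1/2}$. For noncommuting states, the corresponding operator behaves like a sum of $\sqrt n$ almost orthogonal terms of norm $n^{-1/2}$. The $2\nu$-th power of its Schatten norm therefore has the order $\sqrt n\cdot n^{-\nu}$.
\end{remark}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}

\begin{theorem}\label{thm:log}
Suppose that $\rho\sigma\neq\sigma\rho$. Let $s$ minimize $Q_{s,1}$ on $[0,1]$, and put
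\begin{align}
\tau:=\rho^{s/2}\sigma^{1-s}\rho^{s/2}/Q_{s,1},\qquad\xi:=C-\Tr\tau(\log\tau-\log\rho).
\end{align}
Then $\xi>0$ and $R_{1,n}\sim\xi\,n\,h_n$. In particular, if the tilted law is nonlattice,
\begin{align}
R_{1,n}\sim\xi\,\pi_0^s\pi_1^{1-s}\,\Gamma(s)\Gamma(1-s)\sqrt{\frac{n}{2\pi V}}\;e^{-nC}.
\end{align}
\end{theorem}
\begin{remark}
For commuting states, the same formula gives $\xi=0$. Fano's inequality bounds $R_{1,n}$ by $O(n)$ times the error probability. Theorem \ref{thm:log} and Proposition \ref{prop:cl} show that this bound has the right order exactly when the states do not commute.
\end{remark}
\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

\begin{eg}
Consider the qubit states
\begin{align*}
\rho=\begin{pmatrix}0.9&0\\0&0.1\end{pmatrix},\qquad\sigma=\begin{pmatrix}0.5&0.4\\0.4&0.5\end{pmatrix}.
\end{align*}
A unitary exchanges them, so $s=1/2$ is optimal for every $\nu>1/2$. We obtain
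\begin{align*}
R_{\infty,n}\asymp n^{-1/2}\,0.8^n,\quad R_{1,n}\asymp n^{1/2}\,0.8^n,\quad R_{3/4,n}\asymp n^{-1/4}Q_{1/2,3/4}^n,\quad R_{1/2,n}\asymp0.68^{n/2},
\end{align*}
with $Q_{1/2,3/4}\approx0.807$, $C\approx0.223$ and $\xi\approx0.023$.
\end{eg}

\section{Conclusion}

We have determined the exact order of the Bayesian error under the tunable loss for every $\nu$ and every pair of faithful states. In contrast to the $0$-$1$ loss, the power of $n$ detects noncommutativity throughout $1/2<\nu\leq1$. The leading constants for $\nu<1$, $\nu\neq1/2$, remain open, as does the classification of the powers of $n$ for singular states.

\appendices

\section{Proof of Proposition \ref{prop:one}}\label{app:one}

\subsection{The case $1/2<\nu<1$}

Put $p:=2\nu\in(1,2)$.

\noindent(Direct part): We refine the integral measurement of Beigi and Tomamichel \cite{BT}. Comparing a block Gram matrix with its diagonal is the approach taken in \cite{LL} for the Hilbert--Schmidt norm.

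Let $A_0=A$, $A_1=B$, $S=A+B$ and $t>0$. Define the block matrices
\begin{align*}
G:=[A_i^{1/2}A_j^{1/2}]_{ij},\qquad X:=[A_i^{1/2}(t+S)^{-1}A_j^{1/2}]_{ij},\qquad D:=t+(A\oplus B),\qquad K:=\begin{pmatrix}0&k\\k^*&0\end{pmatrix},
\end{align*}
where $k:=\varphi(A/t)^{1/2}\varphi(B/t)^{1/2}$. Since $t+G=D^{1/2}(1+K)D^{1/2}$,
\begin{align}
X=G(t+G)^{-1}=1-tD^{-1/2}(1+K)^{-1}D^{-1/2}.\label{eq:gram}
\end{align}
This identity also holds for singular $A,B\geq0$. The operator $J:=\sqrt t\,(1+K)^{-1/2}D^{-1/2}$ satisfies $J^*J=1-X\leq1$ and $X-(1-tD^{-1})=J^*KJ$. As $D$ is block diagonal,
\begin{align}
\norm{X_{01}}_p^p\leq\norm{K}_p^p=2\norm{k}_p^p.\label{eq:X01}
\end{align}

The operators $L_{i,t}:=A_i^{1/2}(t+S)^{-1}$ satisfy $\sum_i\int_0^\infty L_{i,t}^*L_{i,t}\,dt=1$, so they define an instrument. After the outcome $(i,t)$, the operator $A_i$ has become $X_{ii}^2\leq1$, and $A_{1-i}$ has become $N:=X_{i,1-i}X_{i,1-i}^*\leq1$. Now measure $N$. On the eigenvalue $x$, give probability $x^\nu/2$ to the hypothesis $1-i$. By \eqref{eq:loss} and $1-\nu\gamma=\nu$, the outcome $(i,t)$ contributes
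\begin{align}
\Tr X_{ii}^2\,\ell_\nu(1-N^\nu/2)+\Tr N\ell_\nu(N^\nu/2)\lesssim\Tr N^\nu=\norm{X_{01}}_p^p
\end{align}
to the risk. Integrating \eqref{eq:X01} gives $R_\nu\lesssim I_\nu$.

\noindent(Converse part): Take a test with finite risk $R$. By Naimark's theorem, we may assume that it measures an operator $0\leq\delta\leq1$. The dilation does not change $I_\nu$, and $A,B$ keep their finite rank.

Let $\Pi:=1_{\{\delta\leq1/2\}}$, and insert $\Pi+(1-\Pi)$ between the two factors in \eqref{eq:one1}. We bound the term containing $\Pi$. The other term is treated in the same way, with the hypotheses exchanged. Put $T:=\Pi\delta^\gamma$ and $W:=\Pi\delta^{-\gamma/2}B^{1/2}$. By \eqref{eq:loss}, $W$ is well defined and
\begin{align}
\Pi B^{1/2}=T^{1/2}W,\qquad\Tr AT^{1/\gamma}\lesssim R,\qquad\norm{W}_2^2\lesssim R.
\end{align}
Let $P_k:=1_{\{2^{k-1}<A\leq2^k\}}$ and $C_k:=2^{k\gamma/2}P_kT^{1/2}$. By $\varphi(B/t)\leq B/t$ and (b),
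\begin{align}
\int_0^\infty\norm{\varphi(A/t)^{1/2}\Pi\varphi(B/t)^{1/2}}_p^p\,dt
&\leq\sum_k\norm{P_kT^{1/2}W}_p^p\int_0^\infty t^{-\nu}\min\{1,2^k/t\}^\nu dt\notag\\
&\lesssim\sum_k\norm{C_kW}_p^p.\label{eq:CkW}
\end{align}
Here the inner integral is a constant times $2^{k(1-\nu)}$, because $1/2<\nu<1$.

We next show that the block matrix $\Gamma:=[C_kC_l^*]_{kl}$ decays away from its diagonal. Let $w_k:=2^k\Tr P_kT^{1/\gamma}$, so that $\sum_kw_k\lesssim R$. Both $1/(\gamma\nu)$ and $1/(\gamma(1-\nu))$ are at least $2$. Hence, for $k\geq l$, H\"older's inequality and (a) give
\begin{align}
\norm{\Gamma_{kl}}_{1/\gamma}
&\leq2^{(k+l)\gamma/2}\norm{P_kT^\nu}_{1/(\gamma\nu)}\norm{T^{1-\nu}P_l}_{1/(\gamma(1-\nu))}\notag\\
&\leq2^{-\gamma(\nu-1/2)(k-l)}(w_k^\nu w_l^{1-\nu})^\gamma
\leq2^{-\gamma(\nu-1/2)|k-l|}(w_k^\gamma+w_l^\gamma).
\end{align}
The last bound also holds for $k<l$, by taking adjoints. Put $\Gamma'_k:=\sum_l|\Gamma_{lk}|$. Young's convolution inequality yields $\sum_k\norm{\Gamma'_k}_{1/\gamma}^{1/\gamma}\lesssim R$.

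For any $Z$, we have $\bigl(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\bigr)\leq|Z^*|\oplus|Z|$. Therefore $\Gamma\leq\bigoplus_k\Gamma'_k$, and we can write $C_k=(\Gamma'_k)^{1/2}K_k$ with $\sum_kK_k^*K_k\leq1$. Since $1/p=\gamma/2+1/2$, two uses of H\"older's inequality give
\begin{align}
\sum_k\norm{C_kW}_p^p\leq\sum_k\norm{\Gamma'_k}_{1/\gamma}^{\nu}\norm{K_kW}_2^{2\nu}
\leq\Bigl(\sum_k\norm{\Gamma'_k}_{1/\gamma}^{1/\gamma}\Bigr)^{1-\nu}\norm{W}_2^{2\nu}\lesssim R.
\end{align}
Together with \eqref{eq:CkW}, this proves $I_\nu\lesssim R_\nu$.\hfill$\square$

\subsection{The case $0<\nu\leq1/2$}

\noindent(Direct part): Put $\theta:=1/\gamma\in(0,1]$. Take a POVM that attains $M_{1-\nu}$ within a factor of two, and set $V_1:=\int(a/b)^{1-\nu}d\Lambda$ and $U_1:=\int(a/b)^{-\nu}d\Lambda$. Then $\Tr AU_1=\Tr BV_1\leq2M_{1-\nu}$. The operator Jensen inequality gives $V_1^{-\theta}\leq U_1$. Construct the corresponding operators for $M_\nu$ and $M_{1/2}$, and add the three pairs. By operator monotonicity, the sums $U,V>0$ satisfy
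\begin{align}
V^{-\theta}\leq U,\quad U^{-\theta}\leq V,\quad V^{-1}\leq U,\quad\Tr AU+\Tr BV\lesssim M_\nu+M_{1/2}+M_{1-\nu}.
\end{align}
It suffices to find a test with $\int\ell_\nu(1-\delta)d\Lambda\lesssim U$ and $\int\ell_\nu(\delta)d\Lambda\lesssim V$.

The parallel sum $X:Y=(X^{-1}+Y^{-1})^{-1}$ satisfies
\begin{align*}
\langle x,(X:Y)x\rangle=\min_{x_1+x_2=x}\{\langle x_1,Xx_1\rangle+\langle x_2,Yx_2\rangle\},
\end{align*}
and $\varphi(X)=X:1$. We claim that
\begin{align}
\varphi(X+Y)\leq2X+(1+2\norm{X}_\infty)\varphi(Y),\qquad U:(1+V^{-1})\leq3\varphi(U)+2V^{-1}.\label{eq:par}
\end{align}
For the first inequality, take the splitting that is optimal for $Y:1$, and use $\langle x_1,Xx_1\rangle\leq2\langle x,Xx\rangle+2\norm{X}_\infty\norm{x_2}^2$. For the second, take the one that is optimal for $U:1$, and use $\langle x_2,V^{-1}x_2\rangle\leq2\langle x,V^{-1}x\rangle+2\langle x_1,Ux_1\rangle$.

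Let $\Xi_0:=3\varphi(U)+3V^{-1}$ and $\Xi_1:=3\varphi(V)+3U^{-1}$. For $v\geq0$, put
\begin{align*}
T_0(v):=(1+\Xi_0+v^2V^{-2})^{-1},\qquad T_1(v):=(1+\Xi_1+v^2U^{-2})^{-1}.
\end{align*}
Both decrease to zero. By \eqref{eq:par}, $\Xi_1^{-1}\leq\Xi_0$, and so $T_*:=1-T_0(0)-T_1(0)\geq0$. Our test reports $\delta=(1+v)^{-\theta}/2$ on $-dT_0(v)$, it reports $1-(1+v)^{-\theta}/2$ on $-dT_1(v)$, and it reports $1/2$ on $T_*$.

The outcome $T_*$ is harmless, because $T_*\leq\Xi_0\leq6U$ and likewise $T_*\leq6V$. By symmetry, it remains to consider $-dT_0$. By \eqref{eq:loss}, its loss operator under $B$ is at most a constant times
\begin{align}
-\int_0^\infty(1+v)\,dT_0(v)=T_0(0)+\int_0^\infty T_0(v)\,dv\leq\Bigl(\frac13+\frac\pi2\Bigr)V.
\end{align}
The first inequality in \eqref{eq:par}, with $X=3\varphi(U)$, gives $1-T_0(v)\lesssim U+\varphi(v^2V^{-2})$. Hence the loss operator under $A$ is at most a constant times
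\begin{align}
-\int_0^\infty(1+v)^{-\theta}dT_0(v)\leq\theta\int_0^\infty\frac{1-T_0(v)}{(1+v)^{1+\theta}}\,dv\lesssim U+V^{-\theta}\leq2U.
\end{align}

\noindent(Converse part): By \eqref{eq:f}, $f_\nu(a,b)\gtrsim a^\nu b^{1-\nu}+\sqrt{ab}+a^{1-\nu}b^\nu$. Integrating this inequality gives the lower bound in \eqref{eq:one2}.\hfill$\square$

\section{Proof of Theorems \ref{thm:NP} and \ref{thm:Bayes}}\label{app:order}

Noncommutativity enters through the following almost-orthogonality estimate, which is in the spirit of the Cotlar--Stein lemma.

\begin{lemma}\label{lem:orbit}
Let $\tau$ be a state that does not commute with $B>0$, and put $\tau(w):=B^{iw}\tau B^{-iw}$. There is $c>0$ such that, for every sufficiently small $w_0>0$ and every $y\geq1$,
\begin{align}
\norm{\tau(w)^{1/2}\tau^{1/2}}_1&\leq e^{-cw^2}\qquad(|w|\leq2w_0),\label{eq:fid}\\
\Bigl\lVert\int_{-w_0}^{w_0}(\tau(w)^{1/y})\on dw\Bigr\rVert_y&\lesssim n^{-(1-1/y)/2}.\label{eq:orbit}
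\end{align}
\end{lemma}
\begin{proof}
Since $\tau'(0)\neq0$, we have $\norm{\tau(w)-\tau}_1\gtrsim|w|$ near zero. Thus \eqref{eq:fid} follows from the Fuchs--van de Graaf inequality $\norm{\tau(w)^{1/2}\tau^{1/2}}_1^2\leq1-\frac14\norm{\tau(w)-\tau}_1^2$.

Fix $w\in[0,n^{-1/2})$. Let $T_k$ be the integrand at $w+k/\sqrt n$, for the $N=O(\sqrt n)$ such points in $[-w_0,w_0]$. By (a) and \eqref{eq:fid}, $\norm{T_k^{1/2}T_l^{1/2}}_y^y\leq e^{-c(k-l)^2}$. The operator $\sum_kT_k$ has the same nonzero eigenvalues as the block matrix $[T_k^{1/2}T_l^{1/2}]_{kl}$. Summing over the diagonals of this matrix gives
\begin{align}
\Bigl\lVert\sum_kT_k\Bigr\rVert_y\leq\sum_{j\in\mathbb{Z}}N^{1/y}e^{-cj^2/y}\lesssim n^{1/(2y)}.
\end{align}
Integrating over $w\in[0,n^{-1/2})$ proves \eqref{eq:orbit}.
\end{proof}

\begin{lemma}\label{lem:power}
Let $1/2<\nu<1$, and let $A,B>0$ with $AB\neq BA$. Let $s$ minimize $\psi(s):=\log Q_{s,\nu}(A,B)$ on $[1-\nu,\nu]$. If $\log b_n=o(\sqrt n)$, then
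\begin{align}
R_\nu(A\on,b_nB\on)\asymp b_n^{1-s}\,n^{\kappa(s)}\,e^{n\psi(s)}.
\end{align}
The constants do not depend on $(b_n)$, although the threshold for $n$ may.
\end{lemma}
\begin{proof}
Let $p:=2\nu$ and $1/p+1/q=1$. Write
\begin{align*}
Y:=e^{-\psi(s)/p}A^{s/p}B^{(1-s)/p}=U\tau^{1/p},\qquad Z:=U\tau^{1/q},
\end{align*}
where $U$ is unitary and $\tau$ is a faithful state. Because $A,B$ are invertible and do not commute, $\tau$ does not commute with $B$, and $U\tau U^*$ does not commute with $A$. Fix $w_0\leq1/4$ for which Lemma \ref{lem:orbit} holds for both pairs.

Put $Y_n:=Y\on$, $Z_n:=Z\on$, $H:=\log A\on$ and $H':=\log(b_nB\on)$. Let $P_l$ and $P'_l$ be the spectral projections of $H$ and $H'$ for $[l,l+1)$. By \eqref{eq:one1}, the claim is equivalent to $J_n\asymp n^{\kappa(s)}$, where
\begin{align}
J_n:=\int_0^\infty\norm{u(e^H/t)\,Y_n\,v(e^{H'}/t)}_p^p\,\frac{dt}{t},\qquad
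u(x):=\frac{x^{1/2-s/p}}{\sqrt{1+x}},\quad v(x):=\frac{x^{1/2-(1-s)/p}}{\sqrt{1+x}}.
\end{align}

For an operator $T$ on $n$ copies, write $T[w]:=e^{iwH}Te^{-iwH'}$. Then
\begin{align}
\Tr Z_n^*Y_n[w]=b_n^{-iw}\chi(w)^n,\qquad\chi(w):=\Tr\tau^{1/q}U^*A^{iw}U\tau^{1/p}B^{-iw}.
\end{align}
We have $|\chi|\leq1=\chi(0)$ and $\chi'(0)=i(\Tr U\tau U^*\log A-\Tr\tau\log B)=i\psi'(s)$. Moreover, $\chi(w)$ is the trace of the product of $\tau^{1/(2q)}U^*A^{iw}U\tau^{1/(2p)}$ and $\tau^{1/(2p)}B^{-iw}\tau^{1/(2q)}$. The first factor has $2$-norm at most one. Therefore
\begin{align*}
|\chi(w)|^2\leq\Tr\tau(w)^{1/p}\tau^{1/q}\leq\bigl(\Tr\tau(w)^{1/2}\tau^{1/2}\bigr)^{2/q},
\end{align*}
where the second step uses the log-convexity of $y\mapsto\Tr\tau(w)^{1-y}\tau^y$. By \eqref{eq:fid},
\begin{align}
|\chi(w)|\leq e^{-cw^2/q}\quad(|w|\leq2w_0),\qquad\log\chi(w)=i\psi'(s)w-\omega w^2+O(w^3),\quad\operatorname{Re}\omega>0.\label{eq:chi}
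\end{align}

\noindent(Interior point, reduction): Suppose that $1-\nu<s<\nu$, so that $\psi'(s)=0$. Define $\mathcal{D}_k(T):=\sum_lP_{l+k}TP'_l$, which is a contraction in every Schatten norm. Put
\begin{align*}
d_k:=\norm{\mathcal{D}_k(Y_n)}_p=\Bigl(\sum_l\norm{P_{l+k}Y_nP'_l}_p^p\Bigr)^{1/p}.
\end{align*}
Let $u_j^+$ and $u_j^-$ be the maximum and minimum of $u$ on $[e^{j-1},e^{j+1}]$, and define $v_j^\pm$ likewise. These numbers are positive and summable in $j$. Split the integral $J_n$ into the intervals $[e^l,e^{l+1})$. Keeping one block gives a lower bound, and Minkowski's inequality gives an upper bound:
\begin{align}
u_k^-v_0^-d_k\leq J_n^{1/p}\leq\sum_{i,j}u_i^+v_j^+d_{i-j}.\label{eq:Jd}
\end{align}

\noindent(Interior point, upper bound): Let $Y(\zeta):=U\tau^\zeta$ for $1/2\leq\operatorname{Re}\zeta\leq1$. Write it as a matrix whose rows and columns are indexed by eigenbases of $A$ and $B$. Assign to each entry the value $\log(\lambda/\mu)$, where $\lambda,\mu$ are the two eigenvalues.

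The matrix $Y=Y(1/p)$ has two nonzero entries with different values, since otherwise $A$ would be proportional to $B$. Let $g(\zeta)$ be the product of these two entries of $Y(\zeta)$. Then $g$ is analytic, $|g|\leq1$, and $g(1/p)\neq0$.

On $\operatorname{Re}\zeta=1/2$, the squared moduli of the entries form a probability distribution. The two chosen values have probability at least $|g(\zeta)|^2$ each. By (c),
\begin{align}
|g(\zeta)|^2\norm{\mathcal{D}_k(Y(\zeta)\on)}_2^2\leq|g(\zeta)|^2\Pr(|S_n-\log b_n-k|\leq1)\lesssim n^{-1/2},
\end{align}
uniformly in $\zeta$ and $k$. On $\operatorname{Re}\zeta=1$, we have $\norm{\mathcal{D}_k(Y(\zeta)\on)}_1\leq1$. Apply the three-lines theorem to $g(\zeta)\mathcal{D}_k(Y(\zeta)\on)$ at $\zeta=1/p$, where the line $\operatorname{Re}\zeta=1/2$ has weight $2/q$. This gives
\begin{align}
\sup_kd_k\lesssim n^{-1/(2q)}.\label{eq:dup}
\end{align}

\noindent(Interior point, lower bound): Fix a smooth nonzero function $0\leq m\leq1$ supported in $[-w_0,w_0]$. Put $\hat Y:=\int m(w)Y_n[w]\,dw$ and $\hat Z:=\int m(w)Z_n[w]\,dw$. By \eqref{eq:chi}, $\log b_n=o(\sqrt n)$ and dominated convergence,
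\begin{align}
\sqrt n\,\Tr\hat Z^*\hat Y=\sqrt n\iint m(w)m(w')\,b_n^{-i(w-w')}\chi(w-w')^n\,dw\,dw'\longrightarrow\sqrt{\pi/\omega}\int m^2\neq0.
\end{align}
The operator $Z_n[w]$ is the product of $|Z_n[w]^*|^{1/2}$, a unitary and $|Z_n[w]|^{1/2}$. H\"older's inequality for this row--diagonal--column factorization gives
\begin{align}
\norm{\hat Z}_q^2\leq\Bigl\lVert\int m(w)\,|Z_n[w]^*|\,dw\Bigr\rVert_q\Bigl\lVert\int m(w)\,|Z_n[w]|\,dw\Bigr\rVert_q\lesssim n^{-1/p},
\end{align}
where we applied \eqref{eq:orbit} to $(U\tau U^*,A)$ and to $(\tau,B)$. By duality, $\norm{\hat Y}_p\gtrsim n^{-1/2+1/(2p)}=n^{-1/(2q)}$.

Let $\{H\}$ and $\{H'\}$ be the fractional parts of $H$ and $H'$. Their norms are at most one, and
\begin{align}
\mathcal{D}_k(\hat Y)=\int e^{iwk}\,m(w)\,e^{iw\{H\}}\mathcal{D}_k(Y_n)e^{-iw\{H'\}}\,dw.
\end{align}
Two integrations by parts give $\norm{\mathcal{D}_k(\hat Y)}_p\lesssim d_k/(1+k^2)$. Since $\hat Y=\sum_k\mathcal{D}_k(\hat Y)$, it follows that $\sum_kd_k/(1+k^2)\gtrsim n^{-1/(2q)}$. By \eqref{eq:dup}, there is $k_0$, independent of $n$, with $\max_{|k|\leq k_0}d_k\gtrsim n^{-1/(2q)}$. Now \eqref{eq:Jd} and \eqref{eq:dup} yield $J_n\asymp n^{-p/(2q)}=n^{1/2-\nu}$.

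\noindent(Endpoint, upper bound): By symmetry and homogeneity, we may assume $s=\nu$, so that $\psi'(s)\leq0$. Now $u(x)=(1+x)^{-1/2}$, while $v_j^+$ is still summable. With $P_{\leq l}:=\sum_{j\leq l}P_j$, the argument for \eqref{eq:Jd} gives
\begin{align}
\sum_l\norm{P_{\leq l}Y_nP'_l}_p^p\lesssim J_n\lesssim\sum_l\norm{Y_nP'_l}_p^p.\label{eq:Jend}
\end{align}
By H\"older's inequality, $\norm{Y_nP'_l}_p^p\leq x_l^\nu$, where $x_l:=\Tr\tau\on P'_l$. The distribution $(x_l)$ has variance $O(n)$. Let $\bar l$ be its mean, and put $y_l:=1+(l-\bar l)^2/n$. Then
\begin{align}
J_n\lesssim\sum_lx_l^\nu\leq\Bigl(\sum_lx_ly_l\Bigr)^\nu\Bigl(\sum_ly_l^{-\nu/(1-\nu)}\Bigr)^{1-\nu}\lesssim n^{(1-\nu)/2}.
\end{align}

\noindent(Endpoint, lower bound): Choose a smooth function $m(x)=\int\hat m(w)e^{iwx}dw$ with compact support in $(-\infty,0)$ and $\int\hat m(w)e^{-\omega w^2}dw\neq0$. This is possible because the Fourier transform of $e^{-\omega w^2}$ has no zeros. Put
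\begin{align*}
\hat Y:=\int\hat m(w)\,e^{-iw\sqrt n\,\psi'(s)}\,Y_n[w/\sqrt n]\,dw.
\end{align*}
By \eqref{eq:chi} and dominated convergence, $\Tr Z_n^*\hat Y\to\int\hat m(w)e^{-\omega w^2}dw$.

Between eigenvectors of $H$ and $H'$ with eigenvalues $x$ and $x'$, the entry of $\hat Y$ is that of $Y_n$ times $m((x-x'-n\psi'(s))/\sqrt n)$. It vanishes unless $x<x'$. Hence $\hat YP'_l=P_{\leq l}\hat YP'_l$, and so $\norm{\hat YP'_l}_p\lesssim\norm{P_{\leq l}Y_nP'_l}_p$. By \eqref{eq:Jend} and H\"older's inequality,
\begin{align}
1\lesssim J_n^{1/p}\Bigl(\sum_l\norm{Z_nP'_l}_q^q\Bigr)^{1/q}=J_n^{1/p}\norm{T}_{q/2}^{1/2},\qquad T:=\sum_lP'_l(\tau^{2/q})\on P'_l.
\end{align}
On the block diagonal operator $T$, conjugation by $e^{iwH'}$ equals conjugation by $e^{iw\{H'\}}$. For $|w|\leq1/4$, it therefore changes $T$ by at most $\norm{T}_{q/2}/2$ in norm. It also commutes with the contraction $X\mapsto\sum_lP'_lXP'_l$. Averaging over $|w|\leq w_0$ and using \eqref{eq:orbit} with $y=q/2$, we obtain $\norm{T}_{q/2}\lesssim n^{-(1-2/q)/2}$. Thus $J_n\gtrsim n^{p(1-2/q)/4}=n^{(1-\nu)/2}$.
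\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NP}]
Apply Lemma \ref{lem:power} to $A=e^r\rho$ and $B=e^{E_\nu(r)}\sigma$. By the definition of $E_\nu(r)$, the minimum of $\psi$ is zero and is attained at $s$. For a constant $c>0$, let $b_n:=(cn^{-\kappa(s)})^{1/(1-s)}$. For large $n$,
\begin{align}
c_1c\leq\inf_\Lambda\bigl\{e^{nr}\alpha_\nu(\Lambda)+b_ne^{nE_\nu(r)}\bar\beta_\nu(\Lambda)\bigr\}\leq c_2c,
\end{align}
where $c_1,c_2>0$ do not depend on $c$.

If $c_2c<\epsilon$, some test satisfies the type I constraint and has $\bar\beta_\nu\leq\epsilon e^{-nE_\nu(r)}/b_n$. If $c_1c\geq2\epsilon$, every test satisfying the constraint has $\bar\beta_\nu\geq\epsilon e^{-nE_\nu(r)}/b_n$. For both choices of $c$, we have $1/b_n\asymp n^{\kappa(s)/(1-s)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Bayes}]
The prior affects only the constants. For $\nu>1$, we have $\ell_\nu(t)\asymp1-t$, so Proposition \ref{prop:CL} and \eqref{eq:hn} apply. The case $\nu=1$ follows from Theorem \ref{thm:log} and \eqref{eq:hn}. The case $1/2<\nu<1$ is Lemma \ref{lem:power} with $b_n=1$. The case $\nu=1/2$ follows from \eqref{eq:one2} and $M_{1/2}(\rho\on,\sigma\on)=F^n$.

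Let $\nu<1/2$ and $z:=1-\nu$. Choose $t$ so large that $t\sigma\geq\rho$ and that $t^{1-s}Q_{s,z}$ decreases on $[1-z,z]$. For the pair $(\rho\on,t^n\sigma\on)$, every POVM has $a\leq b$. By \eqref{eq:f} and the endpoint case of Lemma \ref{lem:power},
\begin{align}
M_z(\rho\on,\sigma\on)\asymp t^{-n(1-z)}R_z(\rho\on,t^n\sigma\on)\asymp n^{\nu/2}Q_{1-\nu,1-\nu}^n.
\end{align}
Exchanging the states gives $M_\nu(\rho\on,\sigma\on)\asymp n^{\nu/2}Q_{\nu,1-\nu}^n$. Now \eqref{eq:one2} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}\label{app:log}

\begin{proof}
Write $A=\pi_0\rho\on=\sum_\lambda\lambda P_\lambda$ and $B=\pi_1\sigma\on=\sum_\mu\mu P'_\mu$. There are polynomially many pairs $(\lambda,\mu)$, and $|\log(\lambda/\mu)|=O(n)$. For each pair, fix a singular value decomposition $P_\lambda P'_\mu=\sum c\,|e\rangle\langle f|$ with $c>0$. We call each summand a \emph{term}. Unmarked sums run over all terms of all pairs, so that $h_n=\sum\lambda\mu c^2/(\lambda+\mu)$. A quantity is \emph{negligible} if it is $O(e^{-nC'})$ for some $C'>C$. By \eqref{eq:hn}, it is then $o(h_n)$.

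Let $g(z):=\log Q_{s,z}$ for $z\geq1/2$. The Schatten norm of a block matrix lies between the largest norm of a block and the sum of these norms. Hence
\begin{align}
\sum\lambda^s\mu^{1-s}c^{2z}=e^{ng(z)+O(\log n)}.\label{eq:mom}
\end{align}
In particular, $g$ is convex. The optimality of $s$ means that $\Tr\rho^s\sigma^{1-s}\log\sigma=\Tr\sigma^{1-s}\rho^s\log\rho$. Differentiating $g$ and using this identity gives
\begin{align}
g'(1)=\Tr\tau\log(Q_{s,1}\tau)-\Tr\tau\log\rho=-\xi.
\end{align}
Also, $Q_{s,1}-Q_{s,2}=\frac12\norm{[\rho^{s/2},\sigma^{(1-s)/2}]}_2^2>0$. By convexity, $\xi\geq g(1)-g(2)>0$.

Fix $0<\epsilon<\xi/2$. Call a term \emph{typical} if
\begin{align*}
e^{-n(\xi+\epsilon)}\leq c^2\leq e^{-n(\xi-\epsilon)}\quad\text{and}\quad|\log(\lambda/\mu)|\leq\epsilon n.
\end{align*}
Then
\begin{align}
\sum_{\text{atypical}}\min\{\lambda,\mu\}\,c^2\ \text{ is negligible}.\label{eq:atyp}
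\end{align}
For violations of the first condition, this follows from Markov's inequality and the upper bound in \eqref{eq:mom}, with $z$ slightly above or below $1$. For violations of the second, use $\min\{\lambda,\mu\}\leq e^{-\epsilon n\min\{s,1-s\}}\lambda^s\mu^{1-s}$.

\noindent(Direct part): We first remove large overlaps, following an idea of Li \cite{Li}. If $\epsilon'>0$ is small enough, all terms with $c>e^{-\epsilon'n}$ are atypical, and by \eqref{eq:atyp} the sum of $\min\{\lambda,\mu\}$ over them is negligible. For each such term, restrict the range of $P_\lambda$ to $e^\perp$ if $\lambda\leq\mu$, and restrict the range of $P'_\mu$ to $f^\perp$ otherwise.

This subtracts positive operators of negligible trace from $A$ and $B$. All losses of the test below are $O(n)$, so we may replace $A,B$ by the reduced operators. We keep the same notation for them and for their terms. Singular values have not increased. Therefore $h(A,B)\leq h_n$, and the upper bound in \eqref{eq:mom} still holds, as does its consequence \eqref{eq:atyp}. In addition, every term now has $c\leq e^{-\epsilon'n}$.

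We use the Kraus operators $L_0:=AS^{-1/2}$ and $L_1:=BS^{-1/2}$ of Holevo's measurement \cite{Holevo}, where $S:=A^2+B^2$. Inverses are taken on supports, and we report $1/2$ on $\ker S$. Since $A\leq S^{1/2}$, we have $L_0AL_0^*\leq AS^{-1/2}A\leq A$.

Apply \eqref{eq:gram} to $(A^2,B^2,t^2)$ and use $x^{-1/2}=\frac2\pi\int_0^\infty(t^2+x)^{-1}dt$. With $k_t:=\varphi(A^2/t^2)^{1/2}\varphi(B^2/t^2)^{1/2}$, we get
\begin{align}
L_0B^{1/2}=\frac2\pi\int_0^\infty\frac{t}{\sqrt{t^2+A^2}}\,(1-k_tk_t^*)^{-1}\,k_t\,\frac{t}{\sqrt{t^2+B^2}}\,B^{-1/2}dt.
\end{align}
Here $\sup_t\norm{k_t}_\infty$ is exponentially small. If the factor $(1-k_tk_t^*)^{-1}$ is omitted, the right-hand side becomes
\begin{align}
F_0:=\sum\frac{\lambda\sqrt\mu}{\lambda+\mu}\,c\,|e\rangle\langle f|.
\end{align}
The resulting error satisfies
\begin{align}
\norm{L_0B^{1/2}-F_0}_2\lesssim\sup_t\norm{k_t}_\infty^2\sum_{\lambda,\mu}\norm{P_\lambda P'_\mu}_2\int_0^\infty\frac{\lambda\sqrt\mu\;t\,dt}{\sqrt{t^2+\lambda^2}\,(t^2+\mu^2)}.
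\end{align}
The integral is $O(\sqrt\lambda)$ if $\lambda\leq\mu$, and $O(\sqrt\mu\,(1+\log(\lambda/\mu)))$ otherwise. Since $\sum\min\{\lambda,\mu\}c^2\leq e^{-nC}$, the quantity $\norm{L_0B^{1/2}-F_0}_2^2$ is negligible.

Let $\Pi$ project onto the span of the vectors $e$ of the typical terms. By \eqref{eq:atyp}, $\norm{(1-\Pi)F_0}_2^2$ is negligible. Moreover,
\begin{align}
\Tr A\Pi\leq\sum_{\text{typical}}\lambda\leq e^{n(\xi+2\epsilon)}e^{-nC}.
\end{align}
After the outcome $L_0$, measure $\Pi$. Report $\delta=e^{-n(\xi+3\epsilon)}$ on $\Pi$ and $\delta=e^{-2nC}$ on $1-\Pi$. The contribution of $A$ to the risk is negligible, because $L_0AL_0^*\leq A$. The contribution of $B$ is at most $n(\xi+3\epsilon)\norm{F_0}_2^2+o(nh_n)$.

Treat the outcome $L_1$ symmetrically, with the corresponding operator $F_1$. Then
\begin{align}
\norm{F_0}_2^2+\norm{F_1}_2^2=\sum\frac{\lambda^2\mu+\lambda\mu^2}{(\lambda+\mu)^2}\,c^2=h(A,B)\leq h_n.
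\end{align}
Therefore $\limsup_nR_{1,n}/(nh_n)\leq\xi+3\epsilon$.

\noindent(Converse part): We return to the original $A$ and $B$, and adapt the harmonic-mean lower bound of \cite{CL,LL}. It suffices to consider tests whose risk $R$ is at most $2\xi nh_n$. Put $\eta:=e^{-n(\xi-2\epsilon)}$ and
\begin{align*}
G_0:=\Lambda([0,\eta]),\qquad G_1:=\Lambda([1-\eta,1]),\qquad G_*:=1-G_0-G_1.
\end{align*}
The definition of the log-loss gives
\begin{align}
R\geq n(\xi-2\epsilon)\,\mathcal{E},\qquad\mathcal{E}:=\Tr BG_0+\Tr AG_1.\label{eq:RE}
\end{align}
For $\eta<\delta<1-\eta$, the weight $x(\delta):=\sqrt{\delta/(1-\delta)}$ satisfies $x\leq\sqrt{2/\eta}\,\ell_1(1-\delta)$ and $x^{-1}\leq\sqrt{2/\eta}\,\ell_1(\delta)$. With integrals over this range, the Cauchy--Schwarz inequality gives
\begin{align}
\norm{A^{1/2}G_*B^{1/2}}_1\leq\Bigl(\int x\Tr A\Lambda(d\delta)\Bigr)^{1/2}\Bigl(\int x^{-1}\Tr B\Lambda(d\delta)\Bigr)^{1/2}\leq\sqrt{2/\eta}\,R.
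\end{align}

Define
\begin{align}
W:=\sum_{\text{typical}}\frac{\sqrt{\lambda\mu}}{\lambda+\mu}\,c\,|e\rangle\langle f|,\qquad h'_n:=\sum_{\text{typical}}\frac{\lambda\mu}{\lambda+\mu}\,c^2.
\end{align}
By \eqref{eq:atyp}, $h'_n\sim h_n$. We also have $\norm{W}_\infty\leq n^{O(1)}e^{-n(\xi-\epsilon)/2}$ and
\begin{align*}
\Tr W^*A^{1/2}B^{1/2}=\norm{A^{1/2}W}_2^2+\norm{WB^{1/2}}_2^2=h'_n.
\end{align*}
Insert $G_0+G_1+G_*$ between $A^{1/2}$ and $B^{1/2}$ in the trace. This yields
\begin{align}
h'_n&\leq\norm{A^{1/2}W}_2\norm{G_0B^{1/2}}_2+\norm{WB^{1/2}}_2\norm{A^{1/2}G_1}_2+\norm{W}_\infty\sqrt{2/\eta}\,R\notag\\
&\leq\sqrt{h'_n\,\mathcal{E}}+n^{O(1)}e^{-\epsilon n/2}R.
\end{align}
The last term is negligible, so $\mathcal{E}\geq(1-o(1))h_n$. By \eqref{eq:RE}, $\liminf_nR_{1,n}/(nh_n)\geq\xi-2\epsilon$.

Letting $\epsilon\to0$ proves $R_{1,n}\sim\xi nh_n$. The nonlattice formula follows from \eqref{eq:hn}.
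\end{proof}

\end{document}
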